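# Algorithms and Lower Bounds for Learning Multi-index Models in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning Gaussian Multi-Index Models (MIMs) work in stages, each of which conditions on the directions found so far. We determine how many stages are needed. For every link, every $r$, and every $a$ outside a discrete set, we identify the subspace that an $r$-round Statistical Query (SQ) algorithm of tolerance $d^{-a}$ can recover. Polynomially many queries find this subspace, and $\exp(d^{c})$ queries find nothing else.

We then prove two round hierarchies. Learning Lipschitz ReLU networks of rank $K$ at a cost that is a fixed polynomial in $d$, independent of their size, requires $\lfloor K/2\rfloor$ rounds. For every $r\le d/2-1$, an explicit class of Boolean MIMs is learnable in polynomial time with $r+1$ rounds and has SQ complexity $d^{\Omega(d)}$ with $r$ rounds.

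Finally, we find the exact exponent of the sample complexity of $r$-round locally private estimation for every single-index model. For phase retrieval, the sample complexity is $d^{2+1/r+o(1)}$.

## 1 Introduction

Features are often learned in sequence: some relevant directions are visible at once, and others appear only after the first ones are known. The standard setting for this phenomenon is the following. We write $\mathbf O_{d,K}$ for the $d\times K$ matrices with orthonormal columns.

**Definition 1.1 (Multi-Index Model).** A *link* is the law of a pair $(t,y)\in\mathbb R^K\times\mathbb R$ with $t$ standard Gaussian. For $W\in\mathbf O_{d,K}$, let $D_W$ be the law of $(x,y)$, where $x=Wt+g$ and $g$ is an independent standard Gaussian orthogonal to the range of $W$. The case $K=1$ is a *single-index model*.

We assume no regularity of the link, and labels may be noiseless. The learner knows the link but not $W$.

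Diakonikolas, Iakovidis, Kane and Ren [DIKR25] learn MIMs by repeatedly computing moments of $x$ conditioned on the label and on the subspace found so far. They show that SQ algorithms get stuck where this process gets stuck. They do not ask whether the repetition is necessary. When the data are distributed or private, each repetition costs a round of interaction.

**Definition 1.2 ($r$-Round SQ Algorithm).** The oracle $\mathrm{STAT}(\tau)$ takes a function $\phi$ with values in $[-1,1]$ and returns $\mathbf E[\phi(x,y)]$ up to error $\tau$. An *$r$-round* algorithm submits $r$ batches of queries. Each batch depends only on its coins and on the answers to earlier batches.

The question we settle is: *what can be learned about a multi-index model in $r$ rounds?*

Chen, Klivans and Meka [CKM22, Section 2] raised a one-round version, leaving unresolved whether filtering on the label alone exposes all relevant directions of a ReLU network. Dandi et al. [DKL+24] answered the question for one algorithm, gradient descent on two-layer networks. To our knowledge, no round lower bound for Gaussian MIMs was known for general SQ algorithms.

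### 1.1 Our Results

Let $H_n$ be the Hermite tensor, normalized so that $\mathbf E\langle T,H_n(x)\rangle^2=\|T\|^2$ for symmetric $T$. Tensor norms are Frobenius norms. The partial trace $\mathrm{tr}^i$ contracts $i$ pairs of indices. The *support* of a symmetric tensor $T$ is the column space of its flattening $\mathrm{Mat}(T)$ along one index.

Except in Theorem 1.7 and Section 4.2, the link is fixed and $d\to\infty$. Implicit constants may depend on the link and on the other fixed parameters.

**Definition 1.3 (Staircase).** Fix an integer $\ell\ge0$. A pair $(n,i)$ is *visible* if $0\le 2i<n$ and $n-i\le\ell$. Put $V_0=\{0\}$. Let $V_{j+1}\subseteq\mathbb R^K$ be spanned by $V_j$ and the supports of the tensors
$$\mathrm{tr}^i\,\mathbf E\big[\psi(t_{V_j},y)\,H_n(t_{V_j^\perp})\big],\tag{1}$$
over all visible $(n,i)$ and all bounded measurable $\psi$. Here $H_n$ is the Hermite tensor of the space $V_j^\perp$.

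Our main result is that one round climbs exactly one step.

**Theorem 1.4 ($r$-Round Algorithm).** Let $a>\ell/2$. There is a polynomial-time $r$-round algorithm that makes $O(d^\ell)$ queries to $\mathrm{STAT}(d^{-a})$ and, for every $W$, returns the projection onto $WV_r$ up to error $o(1)$.

**Theorem 1.5 ($r$-Round SQ Lower Bound).** Let $a<(\ell+1)/2$. There is $c>0$ such that the following holds for large $d$, all $r$, and uniformly random $W$. Every $r$-round algorithm making at most $\exp(d^c)$ queries has a valid $\mathrm{STAT}(d^{-a})$ oracle under which, with probability $1-o(1)$, its transcript equals a function of its coins and of the restriction $W|_{V_r}$. In particular, any unit vector it outputs has projection $o(1)$ on $WV_r^\perp$ with probability $1-o(1)$.

Thus the threshold tolerance for full recovery in $r$ rounds is $d^{-\ell/2}$, where $\ell$ is the least integer for which $V_r=\mathbb R^K$.

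This sharpens [DIKR25] even when rounds are unlimited. For $y=\mathrm{sign}(t_1\cdots t_K)$ the threshold is $d^{-K/2}$, while their lower bound reaches about $d^{-(K-1)/4}$. For a single-index model it is $d^{-(\lfloor m/2\rfloor+1)/2}$. Here $m$ is the *generative exponent* [DPLB24], the least $n\ge1$ with $\mathbf E[H_n(t)\mid y]\ne0$.

Our first application concerns bias-free ReLU networks whose first layer has rank at most $K$. The $L$-Lipschitz ones are learned in [DIKR25] in $O(K)$ stages, at cost $\mathrm{poly}(d)2^{\mathrm{poly}(KL/\epsilon)}$ regardless of size. This number of stages is optimal up to a constant factor.

**Theorem 1.6 (ReLU Networks).** Fix $r\ge1$ and $a>0$, and let $K=2r+2$. There are $L=2^{O(r)}(a+1)$ and $c>0$ such that the following holds for large $d$. No $r$-round algorithm with $\exp(d^c)$ queries to $\mathrm{STAT}(d^{-a})$ learns all $L$-Lipschitz bias-free ReLU networks of rank at most $K$ to squared error $10^{-3}$ with probability $1/2$. The labels are noiseless.

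When the link may depend on $d$, one round can make an exponential difference.

**Theorem 1.7 (Round Hierarchy).** For large $d$ and every $1\le r\le d/2-1$, there is an explicit class of Boolean MIMs on Gaussian $\mathbb R^{d+1}$ with the following properties.

1. It is learnable to error $\epsilon$ in $r+1$ rounds, with time and inverse tolerance $\mathrm{poly}(d/\epsilon)$.
2. Every $r$-round algorithm with $q$ queries to $\mathrm{STAT}(\tau)$ has expected error at least $\frac12-\frac1d-q\tau^{-2}d^{-d/4}$ on some target.

Corollary 4.3 extends this lower bound to local privacy, bounded communication, and noisy gradient descent on any architecture.

Our last result concerns actual samples. In an *$r$-round $\alpha$-locally private protocol*, each user holds one independent sample and speaks once, through a channel $Q$ with $Q(\cdot\mid z)\le e^\alpha Q(\cdot\mid z')$ for all $z,z'$. The channel may depend on public coins and on the messages of earlier rounds. For $m\ge1$ define
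$$G(b)=\max\Big\{(h-1)b-\tfrac{m+h}2:\ 1\le h\le m,\ h\equiv m \pmod 2\Big\},$$
$$b_0=0,\qquad b_{j+1}=\nu+G(b_j).\tag{2}$$
Let $\nu_r$ be the unique $\nu$ for which $b_r=1$.

**Theorem 1.8 (Locally Private Single-Index Models).** Fix $\alpha>0$, $r\ge1$, and a link with generative exponent $m<\infty$. Let $w$ be the hidden unit vector and $\hat w$ the unit vector output by an $r$-round protocol with $d^\nu$ users.

1. If $\nu>\nu_r$, a polynomial-time protocol achieves $|\hat w\cdot w|=1-o(1)$ with probability $1-o(1)$.
2. If $\nu<\nu_r$ and $w$ is uniform, every protocol has $|\hat w\cdot w|=o(1)$ with probability $1-o(1)$.

Solving (2) gives $\nu_r=2$ for $m=1$, and $\nu_r=2+1/r$ for $m=2$. For odd $m\ge3$ it gives
$$\nu_r=\frac m2+1+\frac{m-2}{2((m-1)^r-1)}.$$
For every $m\ge2$, $\nu_r$ decreases strictly to $m/2+1$, so each additional round saves a polynomial factor.

**Scope.** The lower bounds concern learners that see the data through queries or restricted messages. They do not constrain a learner holding the raw sample. Theorem 1.6 does not bound the size of the hard network. We leave open the boundary exponents and the extension of Theorem 1.8 to $K>1$.

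### 1.2 Technical Overview

**General Algorithm.** We run the conditional-moment iteration of [DIKR25] on partial traces. The tensor (1) has order $h=n-2i$. In $\mathbb R^d$ it has $d^h$ entries, each the mean of a statistic of size $d^{i/2}$. Tolerance just below $d^{-(h+i)/2}=d^{-(n-i)/2}$ therefore suffices.

**SQ Lower Bound.** Following [DIKR25], we treat the label and the known coordinates as side information. We cannot compare to a Gaussian null, because some low moments do not vanish. Instead we expand the answer to a query in spherical harmonics of the unknown part of $W$. The term $(n,i)$ has size $d^{-(n-i)/2}$, and the nonconstant terms above the tolerance involve only the next step of the staircase. The oracle reports those terms together with the constant ones. The rest of $W$ then remains uniform, so the argument can be repeated.

**Local Privacy.** Random noise averages out, so users also reveal weak signals. If $p$ bits about $w$ are known, a unit harmonic of degree $h$ can reach squared size $p^hd^{-h}$. We show that $O(p\log d)$ further bits determine all such signals in a round up to average squared error $p^{h-1}d^{-h}$. This saved factor of $p$ makes the lower bound match power iteration.

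### 1.3 Related Work

Staircases appear in [ABM23, DKL+24] for gradient methods, in [TDD+25] for message passing, and in [DIKZ25, DIKR25, DLB25] with general conditioning on the label. Spherical harmonics are used for SQ and low-degree bounds on index models in [JKMS25, LM26]. To our knowledge, the algorithm-independent bounds in these works measure the hardest step and do not count rounds. The role of partial traces and of the parity of $m$ parallels the SQ analysis of tensor PCA in [DH21]. Partial-trace estimators for single-index models appear in [DPLB24].

Masked parity [KLNRS11] separates one round from two, and Theorem 1.7 iterates its masking idea using periodic ridge functions as in [SVWX17]. Dagan and Feldman [DF20] prove one-round lower bounds for halfspaces and call for multi-round techniques. A round hierarchy for local privacy is known for pointer chasing [JMR20], which is not a learning problem. Communication bounds for related spiked models appear in [DH24]. Our proof of Theorem 1.8 tracks likelihood ratios across rounds as in [SER18], and uses a covering argument in the style of [YB99].

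**Comparison with [DIKR25].** We take two ideas from that work: the iteration on conditional moments, and the relativized Hermite analysis without a $\chi^2$ assumption, which builds on [DKRS23]. The round-by-round oracle, the matching exponents, the hard links and Lemma 5.1 are our additions.

## 2 General $r$-Round Algorithm

The learner will know $WV_j$ but not a distinguished basis of it. We therefore need test functions that work in every basis. Let $k=\dim V_j$, and let $B\in\mathbf O_{K,k}$ be a basis of $V_j$. For a finite set $\Psi$ of functions on $\mathbb R^k\times\mathbb R$, put
$$M(B)=\sum\mathrm{Mat}(T)\mathrm{Mat}(T)^\top.$$
The sum is over the tensors $T$ in (1) with $(n,i)$ visible and test function $\psi(B^\top t,y)$, $\psi\in\Psi$.

**Lemma 2.1 (Test Functions).** There is a finite set $\Psi_j$ of Lipschitz functions bounded by $1$ such that, for every $B$, the range of $M(B)$ is $V_{j+1}\cap V_j^\perp$. Its nonzero eigenvalues are bounded below uniformly in $B$.

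*Proof.* The range is always contained in $V_{j+1}\cap V_j^\perp$. Bounded Lipschitz functions are dense in $L^2$, and (1) is $L^2$-continuous in $\psi$. So for each $B$, some finite set gives equality. That set also gives equality near $B$, by continuity. The set of bases is compact, so a finite union of such sets works for all $B$. Compactness also gives the eigenvalue bound. ∎

> **NextSubspace** (round $j+1$)
>
> **Input:** $\widehat W\in\mathbf O_{d,k}$, empty when $j=0$.
>
> 1. Let $\Pi=I-\widehat W\widehat W^\top$.
> 2. In one batch, estimate every entry of $\mathrm{tr}^i\,\mathbf E[\psi(\widehat W^\top x,y)\,\Pi^{\otimes n}H_n(x)]$, for all $\psi\in\Psi_j$ and all visible $(n,i)$.
> 3. Form $\widehat M=\sum\Pi\,\mathrm{Mat}(\widehat T)\mathrm{Mat}(\widehat T)^\top\Pi$ from the estimates $\widehat T$.
> 4. Append to $\widehat W$ the top $\dim V_{j+1}-k$ eigenvectors of $\widehat M$.

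*Proof of Theorem 1.4.* The staircase is constant after $K$ steps, so we run at most $K$ rounds. Assume inductively that $\|\widehat W-WB\|=o(1)$ for some basis $B$ of $V_j$.

*Estimation error.* Put $h=n-2i$. Each entry of $\mathrm{tr}^i\Pi^{\otimes n}H_n(x)$ is a degree-$n$ polynomial with $L^2$ norm at most $d^{i/2}$. By Gaussian hypercontractivity, clipping it at $d^{i/2}\log^nd$ changes it by $d^{-\omega(1)}$ in $L^1$. One query therefore estimates each entry to within $d^{i/2-a+o(1)}$. There are $d^h\le d^\ell$ entries, so the Frobenius error is $d^{(n-i)/2-a+o(1)}=o(1)$.

*Error from $\widehat W$.* Replacing $\widehat W$ by $WB$ changes the function $x\mapsto\mathbf E[\psi(\widehat W^\top x,y)\mid x]$ by $o(1)$ in $L^2$. By Bessel's inequality, its $n$th Hermite coefficient changes by $o(1)$. The operator $\Pi^{\otimes n}$ changes by $o(1)$ in operator norm. Both resulting tensors are supported on the span of the columns of $W$ and $\widehat W$, where $\mathrm{tr}^i$ has norm at most $(2K)^{i/2}$.

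Hence $\widehat M=WM(B)W^\top+o(1)$. By Lemma 2.1 and the Davis–Kahan theorem, the appended vectors span $W(V_{j+1}\cap V_j^\perp)$ up to error $o(1)$. This completes the induction. ∎

## 3 SQ Lower Bounds for $r$ Rounds

### 3.1 Expanding a Query Relative to Side Information

Let $(t,s)$ be any random pair with $t$ standard Gaussian in $\mathbb R^k$, and put $A_n(s)=\mathbf E[H_n(t)\mid s]$. By Jensen's inequality,
$$\mathbf E\|A_n(s)\|^2\le\mathbf E\|H_n(t)\|^2=\dim\mathrm{Sym}^n(\mathbb R^k)\le(n+1)^k.\tag{3}$$
For $U\in\mathbf O_{d,k}$, let $P_U$ be the law of $(Ut+g,s)$, with $g$ an independent standard Gaussian orthogonal to the range of $U$.

Let $\phi(x,s)$ take values in the unit ball of a separable Hilbert space $\mathcal H$. Let $\phi_n(s)$ be its $n$th Hermite coefficient in $x$, so that $\|\phi_n(s)\|\le1$. Define
$$\Phi(U)=\mathbf E_{P_U}[\phi],\qquad\Phi_n(U)=\mathbf E_s\langle\phi_n(s),U^{\otimes n}A_n(s)\rangle.$$
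Below, $\|\cdot\|_q$ is the $L^q$ norm over uniform $U$. Facts A.1–A.3 are proved in the appendix.

**Lemma 3.1 (High Degrees).** For $n_0\ge1$ and even $p$ with $2\le p\le d/(16(k+2))$,
$$\Big\|\Phi-\sum_{n\le n_0}\Phi_n\Big\|_{2p}\le O_k(1)\Big(\frac{k+n_0p}d\Big)^{n_0/8}.$$

*Proof.* Cauchy–Schwarz, (3) and Fact A.1 give $\|\Phi_n\|_{2p}\le(n+1)^{k/2}\mu_{np}^{1/(2p)}$. For $n>n_0$ we have $\mu_{np}\le\sqrt{\mu_{n_0p}\,\mu_{np}}$. With $D=d/p$, the two bounds of Fact A.1 give
$$\mu_{np}^{1/(2p)}\le\Big(\frac{k+n_0p}d\Big)^{n_0/8}\Big(1+\frac nD\Big)^{-D/16}.$$
The last factor decreases in $D$, and $D\ge16(k+2)$, so it is $O_k(n^{-k-2})$. Summing over $n>n_0$ gives the stated bound, provided that $\Phi=\sum_n\Phi_n$ almost everywhere.

To prove this identity, let $\phi^\rho$ be the Ornstein–Uhlenbeck smoothing of $\phi$ in $x$, with $\rho<1$. Averaging over $g$ and applying Mehler's formula gives
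$$\mathbf E_g[\phi^\rho(Ut+g,s)]=\sum_n\rho^n\langle\phi_n(s),U^{\otimes n}H_n(t)\rangle.$$
The series is dominated by $\sum_n\rho^n\|H_n(t)\|$, which is integrable by (3). Hence $\mathbf E_{P_U}[\phi^\rho]=\sum_n\rho^n\Phi_n(U)$.

As $\rho\to1$, $\phi^\rho\to\phi$ in probability under the law in which $x$ is Gaussian and independent of $s$. The mixture $\mathbf E_UP_U$ is absolutely continuous with respect to that law. Indeed, given $(t,s)$, it makes $x$ rotation invariant with $|x|^2=|t|^2+\chi^2_{d-k}$. Bounded convergence now gives $\mathbf E_{P_U}[\phi^\rho]\to\Phi(U)$ in $L^1$. Since $\sum_n\|\Phi_n\|_{2p}<\infty$, the identity follows. ∎

**Proposition 3.2 (One Query Sees One Step).** Let $\phi$ be real-valued. Suppose that, for every visible $(n,i)$, the tensor $\mathrm{tr}^iA_n(s)$ is almost surely supported in $S\subseteq\mathbb R^k$. Then there is a function $\Phi^\circ$ of $U|_S$ alone such that, for large $d$ and even $2\le p\le\sqrt d$,
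$$\|\Phi-\Phi^\circ\|_{2p}\le O_{k,\ell}\big(p^{4(\ell+1)}d^{-(\ell+1)/2}\big).$$

*Proof.* Take $n_0=8(\ell+1)$. By Lemma 3.1, the degrees above $n_0$ contribute $O(d^{-(\ell+1)/2})$.

For $n\le n_0$, apply Fact A.2 to $\phi_n(s)$. It gives traceless tensors $C_{n,i}(s)$ of order $h=n-2i$ and norm $O(d^{-i/2})$. Since $U^\top U=I$,
$$\Phi_n(U)=\sum_{2i\le n}\mathbf E_s\big\langle C_{n,i}(s),\,U^{\otimes h}\,\mathrm{tr}^iA_n(s)\big\rangle.\tag{4}$$
Terms with $h=0$ do not depend on $U$. Visible terms depend only on $U|_S$. Let $\Phi^\circ$ be the sum of these two kinds of terms.

Every other term has $h\ge1$ and $n-i\ge\ell+1$. Fix finitely many unit vectors $v$ whose powers $v^{\otimes h}$ form a basis of $\mathrm{Sym}^h(\mathbb R^k)$. In this basis, $\mathrm{tr}^iA_n(s)$ has coefficients $O(\|A_n(s)\|)$. Each $Uv$ is uniform on the sphere. Fact A.3, Minkowski's inequality and (3) therefore bound the $L^{2p}$ norm of the term by
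$$O\big(p^{h/2}d^{-h/2}d^{-i/2}\big)\le O\big(p^{n_0/2}d^{-(\ell+1)/2}\big).\qquad∎$$

### 3.2 Proof of Theorem 1.5

Consider a query $\phi$ in round $j+1$. Given $W|_{V_j}$, apply Proposition 3.2 with:

- ambient space $(WV_j)^\perp$ and hidden variable $t_{V_j^\perp}$;
- side information $s=(t_{V_j},y)$;
- $U=W|_{V_j^\perp}$ and $S=V_{j+1}\cap V_j^\perp$.

Its hypothesis holds by Definition 1.3, because $\psi$ ranges over all bounded functions of $s$. Call $\Phi^\circ$ the *ideal answer*. It is determined by $\phi$ and $W|_{V_{j+1}}$.

Run the algorithm on the ideal answers, whether or not they are valid. By induction, the transcript after $j$ rounds is a function of the coins and $W|_{V_j}$. Conditioned on these, the next batch is fixed and $U$ is uniform.

Put $\delta=\min\{1,(\ell+1)/2-a\}$ and $c=\delta/(8(\ell+1))$. Choose an even $p\in[d^c,2d^c]$. By Markov's inequality, a given ideal answer errs by more than $d^{-a}$ with probability at most $O(d^{-\delta/2})^{2p}\le\exp(-2d^c)$. So all ideal answers are valid except with probability $\exp(-d^c)$.

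The oracle returns the ideal answer when it is valid, and the true expectation otherwise. This proves the first claim.

Given the coins and $W|_{V_r}$, the space $WV_r^\perp$ is uniform inside $(WV_r)^\perp$. A fixed unit vector has expected squared projection at most $K/(d-K)$ on it, which proves the second claim. ∎

## 4 Applications

### 4.1 Homogeneous ReLU Networks

We first build a homogeneous Lipschitz link with a long staircase. As in [DKKZ20], cyclic symmetry in a plane will cancel low moments.

Write $t=(z_1,\dots,z_{r+1})$ with $z_j\in\mathbb R^2$, and let $2\pi\theta_j$ be the argument of $z_j$. Let $\Lambda(u)=2\,\mathrm{dist}(u,\mathbb Z)$. Fix $\ell\ge2$, and put $N=2\ell$ and $R=10(r+1)$. Define
$$a_1=|z_1|,\qquad a_j=\min\{1,R|z_j|/|z_1|\}\quad(j\ge2),$$
$$g_{r+2}=0,\qquad g_j=a_j\,\Lambda(N\theta_j+g_{j+1}),\qquad F=g_1.$$

**Lemma 4.1 (Nested Phases).** The function $F$ is positive-homogeneous and $L_0$-Lipschitz, with $L_0=2^{O(r)}\ell$. For the link $y=F(t)$ and $j\le r+1$, the space $V_j$ consists of the first $j$ blocks.

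*Proof.* For $j\ge2$ the function $g_j$ is scale invariant, so $F$ is homogeneous. Also, $F$ extends continuously to the codimension-two sets $\{z_j=0\}$ and is locally Lipschitz elsewhere. Almost everywhere,
$$|z_1||\nabla g_j|\le R+1+NR/\pi+2|z_1||\nabla g_{j+1}|\quad(j\ge2),$$
and $|\nabla F|\le1+N/\pi+2|z_1||\nabla g_2|$. This gives the Lipschitz bound.

Suppose the claim holds for $V=V_j$, with $j\le r$, and fix $z_1,\dots,z_j$. Any $\psi(t_V,y)$ has the form $\Psi(|z_{j+1}|,N\theta_{j+1}+g_{j+2})$, where $\Psi$ is $1$-periodic in its second argument and $g_{j+2}$ does not involve $\theta_{j+1}$.

Its frequencies in $\theta_{j+1}$ are multiples of $N$, while a polynomial of degree below $N$ has frequencies of absolute value below $N$. So, against such polynomials, $\Psi$ may be replaced by its average over $\theta_{j+1}$. That average depends only on $|z_{j+1}|$.

Visible pairs have $n\le2\ell-1<N$. Hence all tensors (1) are supported in block $j+1$, and for $(n,i)=(2,0)$ they are multiples of the identity on that block.

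One such multiple is nonzero, by the filter of [CKM22, DIKR25]. Since $F$ depends on $\theta_{r+1}$, the function $F(t)-F(t_V)$ is not identically zero. By homogeneity and continuity, the event $|y-F(t_V)|>L_0\sqrt{2K}$ has positive probability. On this event $|t_{V^\perp}|^2>2K$, so its indicator gives a matrix of positive trace. ∎

*Proof of Theorem 1.6.* Take $\ell=\lceil2a\rceil+2$, so that Theorem 1.5 applies with tolerance $d^{-a-1}$. Draw $W$ uniformly and $\lambda$ uniformly from $[1,2]$. The link $\lambda F$ has the same staircase as $F$. Run the algorithm on its ideal answers, clipped to $[-1,1]$ and rounded to multiples of $d^{-a}/2$. With probability $1-o(1)$, all of them are within $d^{-a}/2$ of the truth.

*The ideal run fails.* Its hypothesis $h$ does not depend on the last two columns of $W$. Rotate those columns by a uniform angle, which preserves the law of $W$.

Consider the event that $1\le|z_1|\le2$ and $|z_j|\ge2/R$ for all $j\ge2$. It has probability at least $0.45$, and on it $a_j=1$ for all $j\ge2$. The map $\Lambda$ sends a uniform phase to a uniform point of $[0,1]$. So for each such $x$, the rotation makes $\lambda F$ uniform on an interval of length at least $1$.

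Suppose that $h$ has squared error at most $0.002$ for a fraction $\beta$ of the angles. Integrating over those angles gives $0.002\,\beta\ge0.45\,\beta^3/12$. Hence $\beta<1/4$.

*Passing to networks.* For a finite subset $S$ of the unit sphere, put
$$F_S(t)=\min_{v\in S}\ \min_{u\ge0}\ \big(uF(v)+L_0\|t-uv\|_1\big).$$
Then $F_S\ge F$, and $F_S$ is $L_0\sqrt K$-Lipschitz. As $S$ becomes dense, $F_S\to F$ pointwise and in $L^2$. By linear programming duality, each inner minimum is a maximum of finitely many linear forms in $t$. Thus $\lambda F_S(W^\top x)$ is a bias-free ReLU network of rank at most $K$.

For fixed coins, rounding leaves only finitely many possible queries $\phi$. We have $F\ne0$ almost everywhere, and dilation is continuous in $L^1$. So for each such $\phi$ and almost every $(x,W)$,
$$\int_1^2\big|\phi(x,\lambda F_S(W^\top x))-\phi(x,\lambda F(W^\top x))\big|\,d\lambda\to0.$$
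By dominated convergence, we can choose $S$ so that, with probability $0.99$ over the coins, $\lambda$ and $W$, none of these query values moves by more than $d^{-a}/2$. The ideal run is then valid for $\lambda F_S$.

We also take $S$ dense enough that error $10^{-3}$ for $\lambda F_S$ implies error $0.002$ for $\lambda F$. The average success probability is then at most $1/4+0.01+o(1)$, so the algorithm fails on some network. ∎

### 4.2 An Exponential Round Hierarchy

Let $K=r+1$, and write the input as $(x_0,x)\in\mathbb R\times\mathbb R^d$. Partition $\mathbb R$ into intervals $J_1,\dots,J_K$, of which the first $r$ have Gaussian mass $d^{-2}$. Let $\sigma(u)=\mathrm{sign}\cos(2du)$. For orthonormal $w_1,\dots,w_K$, with $w_0=0$, the target is
$$f=\sum_{i=1}^Kf_i,\qquad f_i=\mathbb 1(x_0\in J_i)\,\sigma(w_{i-1}\cdot x)\,\mathrm{sign}(w_i\cdot x).$$
Let $D_j$ have Gaussian inputs and $\pm1$ labels with conditional mean $f_1+\dots+f_j$. It depends only on $w_1,\dots,w_j$, and $D_K$ is the true distribution. Put $\xi=d^{-d/8}$.

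**Lemma 4.2 (Masked Directions Are Invisible).** Fix $w_1,\dots,w_{j-1}$ and a function $\phi$ with values in the unit ball of a Hilbert space. For uniform $w_j,\dots,w_K$,
$$\mathbf E\,\|\mathbf E_{D_K}\phi-\mathbf E_{D_j}\phi\|^2\le\xi^2.$$

*Proof.* Write $\phi=\phi'+y\phi''$, where $\phi'$ and $\phi''$ depend only on the input and $\|\phi''\|\le1$. The difference equals $\mathbf E[\phi''\Delta]$, with $\Delta=\sum_{i>j}f_i$. Expand both factors in Hermite polynomials on the orthogonal complement of $w_1,\dots,w_{j-1}$, and split at degree $n_0=2d^2$.

*Low degrees.* The squared moduli of the Hermite coefficients of $e^{\mathrm i\omega u}$ are the Poisson$(\omega^2)$ probabilities. For $\omega\ge2d$, its part of degree at most $n_0$ therefore has norm at most $e^{-\omega^2/16}$. Summing the Fourier series of $\sigma$ gives $\|\sigma^{\le n_0}\|\le4e^{-d^2/4}$.

The terms of $\Delta$ have disjoint supports in $x_0$, and each contains $\sigma$ of an unrevealed coordinate. So $\|\Delta^{\le n_0}\|\le4e^{-d^2/4}$ as well.

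*High degrees.* Let $P$ project onto the span of $w_j,\dots,w_K$. By Cauchy–Schwarz, the squared contribution is at most $\sum_{n>n_0}\|P^{\otimes n}\phi''_n\|^2$, where the norm also averages over the revealed coordinates. By Fact A.1, its expectation is at most
$$\mu_{n_0}\le(2d)^{-(d-K)/2}\le(2d)^{-d/4}.$$
The two estimates together prove the lemma for large $d$. ∎

*Proof of Theorem 1.7.* *Part 1.* Let $\delta=(\epsilon/d)^{10}$ and $\hat w_0=0$. Assume that $\hat w_{j-1}$ is within angle $(j-1)\delta$ of $w_{j-1}$, and let $\Pi$ project orthogonally to $\hat w_{j-1}$. In round $j$, estimate
$$v=\mathbf E\big[y\,\mathbb 1(x_0\in J_j)\,\mathbb 1(|\hat w_{j-1}\cdot x|\le\tfrac1{4d})\,\Pi x\big].$$
On this event $\sigma(w_{j-1}\cdot x)=1$, unless $|(w_{j-1}-\hat w_{j-1})\cdot x|>1/(4d)$. The exception has probability at most $\exp(-d/\epsilon)$.

Write $w_j=\sin\omega\,\hat w_{j-1}+\cos\omega\,u$, with $u$ the unit vector along $\Pi w_j$. Since $w_j\perp w_{j-1}$, we have $|\omega|\le(j-1)\delta$. Up to an error $\exp(-\Omega(d/\epsilon))$, the vector $v$ is a positive multiple of $u$ of length $\Omega(d^{-3})$.

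Estimating $v$ to within $\delta d^{-4}$ takes $d$ clipped queries of tolerance $\mathrm{poly}(\epsilon/d)$. Normalizing gives $\hat w_j$ within angle $\delta$ of $u$, and hence within angle $j\delta$ of $w_j$.

Output $f$ with each $w_j$ replaced by $\hat w_j$. The value $w_j\cdot x$ lies within $\sqrt\delta$ of a discontinuity with probability $O(d\sqrt\delta)$. It moves by more than $\sqrt\delta$ with probability at most $d^2\delta$. So the error is at most $\epsilon$.

*Part 2.* Draw the $w_j$ uniformly and answer round $j$ according to $D_j$. As in Section 3.2, the queries of round $j$ depend only on the coins and $w_1,\dots,w_{j-1}$. By Lemma 4.2, all answers are valid except with probability $q\xi^2/\tau^2$.

The hypothesis of this run is unchanged when $w_K$ is negated, while $f$ changes sign on $\{x_0\in J_K\}$. Its expected error is therefore at least $(1-r/d^2)/2\ge1/2-1/d$. ∎

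**Corollary 4.3 (Other Models).** Each of the following has expected error at least $1/2-1/d-\kappa\xi$ on some target in this class.

1. An $r$-round $\alpha$-locally private protocol with $N$ users, where $\kappa=Ne^\alpha$.
2. An $r$-round protocol in which each of $N$ users sends $b$ bits once, where $\kappa=N2^b$.
3. Any model trained by $r$ steps of population gradient descent, with gradients clipped to norm $A$ and noise $\mathcal N(0,s^2I)$ added to each gradient average, where $\kappa=rA/s$.

*Proof.* Couple the real run to the run whose round $j$ uses $D_j$. It suffices to add up the expected total variation distances along the latter run.

A private channel has density at most $e^\alpha$ with respect to its output law on a fixed input. Applying Lemma 4.2 to this density at each output bounds the distance by $e^\alpha\xi$ per user. Summing over messages gives $2^b\xi$ per user in case 2. In case 3, two Gaussians with covariance $s^2I$ whose means differ by $v$ are at distance at most $|v|/s$, and Lemma 4.2 applies to the whole gradient. ∎

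## 5 Locally Private Single-Index Models

The function $G$ is nondecreasing, so the sequence (2) is monotone. At $\nu=\nu_r$ it therefore satisfies $0<b_1\le\dots\le b_r=1$.

### 5.1 The Protocol

*Proof of Theorem 1.8, part 1.* Let $b_j$ be the sequence for $\nu_r$, and let there be $N=d^{\nu_r+\delta}$ users. Choose $|\psi|\le1$ with $\gamma=\mathbf E[\psi(y)H_m(t)]\ne0$. We maintain a unit vector $v$ with $(v\cdot w)^2\ge d^{b_j-1-o(1)}$ after round $j$. A random $v$ satisfies this for $j=0$ with probability $1-o(1)$.

In round $j+1$, let $h$ attain $G(b_j)$ and put $i=(m-h)/2$. Contract $\psi(y)\,\mathrm{tr}^iH_m(x)$ with $h-1$ copies of $v$. The resulting vector has mean $\gamma(v\cdot w)^{h-1}w$, and each of its coordinates has $L^2$ norm at most $d^{i/2}$.

Assign $\lfloor N/(rd)\rfloor$ users to each coordinate. Each user clips the coordinate at $d^{i/2}\log^md$, rounds it randomly and without bias to one bit, and applies randomized response. The rescaled averages have bias $d^{-\omega(1)}$ and independent errors of variance at most $s^2=d^{1+i+o(1)}/N$.

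By Chebyshev's inequality, with probability $1-o(1)$ the error vector $e$ satisfies $|e|\le s\sqrt d\log d$ and $|e\cdot w|\le s\log d$. Meanwhile,
$$\frac{\gamma^2(v\cdot w)^{2(h-1)}}{s^2}\ge d^{\,\nu_r+\delta+G(b_j)-o(1)}=d^{\,b_{j+1}+\delta-o(1)}.$$
So the normalized estimate satisfies the invariant for $j+1$. In round $r$ the signal exceeds $|e|$ by a factor $d^{\delta/2-o(1)}$, which gives correlation $1-o(1)$. ∎

### 5.2 The Lower Bound

**Lemma 5.1 (Covering the Answers).** Let $\phi$ take values in the unit ball of $\mathcal H$, and put $\Phi(w)=\mathbf E_{D_w}\phi$. Fix $c>0$, and let $p=d^b$ be an even integer with $2\le p\le d^{1-c}$. Outside a set of measure $O(e^{-2p})$, the sphere can be partitioned into $d^{O(p)}$ cells, within each of which
$$\|\Phi(w)-\Phi(w')\|^2=O(d^{G(b)}).$$

*Proof.* Use Section 3.1 with $k=1$ and $s=y$. For a large constant $n_0$, Lemma 3.1 bounds the degrees above $n_0$ by $d^{-m}$ in $L^{2p}$. This is small enough, because $G(b)\ge-m$. The terms with $1\le n<m$ vanish.

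By (4), each remaining nonconstant term has the form $C(w^{\otimes h})$. Here $C$ is traceless and $\mathcal H$-valued, $\|C\|=O(d^{-i/2})$, and $h=n-2i\ge1$.

View $C$ as a map $\mathrm{Sym}^h(\mathbb R^d)\to\mathcal H$. Write $C=C'+C''$, where $C'$ keeps the top $p$ singular values. Both parts are traceless, since each is $C$ followed by a projection. Moreover, $\|C''\|_{\rm op}\le\|C\|/\sqrt p$.

The values $C'(w^{\otimes h})$ lie in a bounded subset of a $p$-dimensional space. Partition that subset into $d^{O(p)}$ pieces of diameter $d^{-m}$. Our cells are the common refinement of the preimages, over the $O(1)$ terms.

For the other part, Fact A.3 gives
$$\|C''(w^{\otimes h})\|_{2p}^2=O\big(p^{h-1}d^{-(n+h)/2}\big).$$
If $n>m$, replace $(n,h)$ by $(n-1,h-1)$ when $h\ge2$, and by $(n-1,2)$ when $h=1$. Neither move decreases the right side. Repeating until $n=m$ shows that it is $O(d^{G(b)})$.

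Finally, discard the points where some $C''$ term, or the high-degree part, exceeds $e$ times its $L^{2p}$ norm. Each discarded set has measure at most $e^{-2p}$. ∎

*Proof of Theorem 1.8, part 2.* Extra users can be ignored, so we may take $\nu<\nu_r$ close enough to $\nu_r$ that its sequence satisfies $0<b_1\le\dots\le b_r<1$. Put $N=d^\nu$ and fix the public coins. Let $P_w^j$ be the law of the first $j$ rounds of messages.

We construct laws $Q_j$, independent of $w$, and numbers $I_j=d^{b_j+o(1)}$ with $I_j\ge\log d$, such that
$$\log(dP_w^j/dQ_j)\le I_j\quad\text{with probability }1-o(1).\tag{5}$$
The probability is over uniform $w$ and the real transcript. The case $j=0$ is trivial.

Property (5) has the following consequence. Let $E$ be a subset of the sphere, chosen from the first $j$ rounds, with measure $O(e^{-2I_j})$. Changing measure to $Q_j$ gives
$$\Pr[w\in E]\le o(1)+e^{I_j}\cdot O(e^{-2I_j})=o(1).\tag{6}$$

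For the inductive step, fix the first $j$ rounds. User $u$ of the next round has a channel with density $q_u(\cdot\mid z)\in[e^{-\alpha},e^\alpha]$ with respect to a probability measure $\pi_u$. The function
$$\phi(z)=\frac{(q_u(\cdot\mid z))_u}{e^\alpha\sqrt N}$$
takes values in the unit ball of $\bigoplus_uL^2(\pi_u)$. Let $R_w$ be the law of this round's messages. Bounding each user's KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(R_w\,\|\,R_{w'})\le e^{3\alpha}N\|\Phi(w)-\Phi(w')\|^2.$$

Apply Lemma 5.1 with an even $p\in[I_j,I_j+2]$, and choose one point $w'$ in each cell. Extend $Q_j$ to $Q_{j+1}$ using the uniform mixture of the laws $R_{w'}$.

By (6), $w$ lies in some cell with probability $1-o(1)$. For the point $w'$ of that cell, the divergence above is at most $d^{\nu+G(b_j)+o(1)}=d^{b_{j+1}+o(1)}$. The positive part of a log-likelihood ratio has mean at most $\mathrm{KL}+1$. So, by Markov's inequality, with probability $1-o(1)$,
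$$\log\frac{dP_w^{j+1}}{dQ_{j+1}}\le I_j+O(p\log d)+d^{b_{j+1}+o(1)}\log d=d^{b_{j+1}+o(1)}.$$
This proves (5) for $j+1$.

To finish, let $\eta=(1-b_r)/4$. The set $\{w:|\hat w\cdot w|\ge d^{-\eta}\}$ has measure at most $2\exp(-d^{1-2\eta}/2)\le e^{-2I_r}$. Applying (6) with $j=r$ proves the theorem. ∎

## Appendix A: Omitted Technical Facts

These facts are known in substance. We prove the Hilbert-valued forms used above.

**Fact A.1 (Random Projections; cf. [DKRS23, DIKR25]).** Let $P$ project onto a uniform $k$-dimensional subspace of $\mathbb R^d$, and put $\mu_s=\mathbf E|Pe_1|^s$. For $T\in(\mathbb R^d)^{\otimes n}\otimes\mathcal H$ and integers $p\ge1$,
$$\mathbf E\|P^{\otimes n}T\|^{2p}\le\mu_{np}\|T\|^{2p}.$$
The sequence $\mu_s$ is nonincreasing, and for even $s$,
$$\mu_s\le\min\Big\{\Big(\frac{k+s}d\Big)^{s/2},\ \Big(1+\frac sd\Big)^{-(d-k)/2}\Big\}.$$

*Proof.* We have $\|P^{\otimes n}T\|^{2p}=\langle T^{\otimes p},P^{\otimes np}T^{\otimes p}\rangle$. So it suffices to show that the top eigenvalue $\lambda$ of $\mathbf E[P^{\otimes s}]$ is at most $\mu_s$.

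Take a top eigenvector $S$, and unit vectors $u_1,\dots,u_s$ maximizing $M=\langle S,u_1\otimes\dots\otimes u_s\rangle>0$. By Hölder's inequality,
$$\lambda M=\mathbf E\langle S,Pu_1\otimes\dots\otimes Pu_s\rangle\le M\,\mathbf E\prod_l|Pu_l|\le M\mu_s.$$
For even $s$, the moments of the Beta distribution give $\mu_s=\prod_{0\le l<s/2}\frac{k+2l}{d+2l}$. Each factor is at most $(k+s)/d$, and also at most $\exp(-\frac{d-k}{d+2l})$. Finally, $\sum_{l<s/2}\frac1{d+2l}\ge\frac12\log(1+s/d)$. ∎

**Fact A.2 (Harmonic Decomposition).** Every $T\in\mathrm{Sym}^n(\mathbb R^d)\otimes\mathcal H$ can be written as $\sum_{2i\le n}\mathrm{Sym}(I^{\otimes i}\otimes C_i)$. Each $C_i$ is symmetric, traceless and linear in $T$, and $\|C_i\|^2\le n!\,d^{-i}\|T\|^2$.

*Proof.* Identify $T$ with the polynomial $T(x^{\otimes n})$, and give that polynomial squared norm $n!\|T\|^2$. In this norm, multiplication by $|x|^2$ is adjoint to the Laplacian. Take the classical decomposition $\sum_i|x|^{2i}c_i$ with each $c_i$ harmonic. For harmonic $c$ of degree $h$,
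$$\Delta(|x|^{2i}c)=2i(2i+2h+d-2)\,|x|^{2i-2}c.$$
Iterating this identity shows that the summands are orthogonal. It also shows that the factor $|x|^{2i}$ multiplies the squared norm of $c_i$ by at least $d^i$. ∎

**Fact A.3 (Moments of Harmonics; cf. [AW15]).** Let $C:\mathrm{Sym}^h(\mathbb R^d)\to\mathcal H$ be traceless, with $h\ge1$. For $u$ uniform on the sphere and $q\ge2$,
$$\|C(u^{\otimes h})\|_q\le O_h(d^{-h/2})\big(q^{(h-1)/2}\|C\|+q^{h/2}\|C\|_{\rm op}\big).$$

*Proof.* Let $g$ be standard Gaussian. Let $Z_l(g)$ be the supremum of $\|C(v_1,\dots,v_l,g,\dots,g)\|$ over unit vectors $v_1,\dots,v_l$. Then $Z_h\le\|C\|_{\rm op}$, and $|\nabla Z_l|\le hZ_{l+1}$ almost everywhere. Since $C$ is traceless,
$$\mathbf EZ_l^2\le\mathbf E\|C(\cdot,g^{\otimes(h-l)})\|^2=(h-l)!\,\|C\|^2.$$

The Gaussian $L^q$ Poincaré inequality [Pis86] states that $\|Z-\mathbf EZ\|_q\le O(\sqrt q)\,\|\nabla Z\|_q$ for locally Lipschitz $Z$. Applying it for $l=h-1,\dots,0$ gives
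$$\|Z_0\|_q\le O_h\big(q^{(h-1)/2}\|C\|+q^{h/2}\|C\|_{\rm op}\big).$$
Finally, $Z_0=|g|^h\|C(u^{\otimes h})\|$, where $u=g/|g|$ is independent of $|g|$, and $\||g|^h\|_q\ge d^{h/2}$. ∎
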